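# Lower bound theory for box-constrained Schatten $p$-quasi-norm minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** For unconstrained Schatten $p$-quasi-norm regularized least squares, the positive singular values of local minimizers stay above a positive constant for every $0<p<1$. We determine when this remains true if all entries of the matrix are confined to a common interval, allowing the constant to depend on an upper bound for the objective value. If neither endpoint of the interval is zero, or the matrix has at most two rows or columns, it remains true for every $p$ and all critical points. In the remaining case, which includes nonnegativity constraints, it holds for local or global minimizers if and only if $p<2/3$, and for critical points if and only if $p<1/2$. In that case, the proximal gradient method with exact subproblems identifies the rank of its limit in finitely many steps on every instance if and only if $p<2/3$.

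**Mathematics Subject Classification** 15A18 · 15B48 · 49J52 · 90C26

## 1 Introduction

We study the low-rank recovery model

$$\min_{X\in\mathbb R^{m\times n}}\ \mathcal P(X):=\|X\|_{*,p}^p+\frac\lambda2\|\mathcal A(X)-\boldsymbol b\|_2^2+\delta_{\mathscr D}(X).\tag{1}$$

Here $0<p<1$, $\|X\|_{*,p}^p=\sum_j\sigma_j^p(X)$, $\lambda>0$, $\mathcal A$ is linear, and $\delta_{\mathscr D}$ is the indicator function of the box

$$\mathscr D=\{X:\alpha\le x_{ij}\le\beta\ \text{ for all } i,j\},\qquad-\infty\le\alpha<\beta\le+\infty .$$

The most common choice is $\alpha=0$, which describes images and other nonnegative data.

A basic explanation for the success of non-Lipschitz penalties is the *lower bound theory*: at a local minimizer, each penalized quantity either vanishes or exceeds a fixed threshold. Nikolova [10] proved this for image gradients, and Chen, Xu and Ye [6] for the entries of a vector. For (1) without constraints, Lu and Zhang [9] bounded the positive singular values of first-order stationary points from below. Zeng [14, Theorem 2.1] showed that those of local minimizers satisfy

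$$\sigma_j(X)\ge\left(\frac{p(1-p)}{\lambda\|\mathcal A\|_2^2}\right)^{\frac1{2-p}},\tag{2}$$

built a proximal linearization method on this fact, and proposed the constrained model (1) for later study.

For image gradients, box constraints do no harm. Chen, Ng and Zhang [5] obtained an explicit lower bound for the anisotropic model for every $0<p<1$; the isotropic model is studied in [15]. The proof of (2), however, changes one singular value while keeping the singular vectors fixed, and this perturbation need not stay in $\mathscr D$. We therefore ask: *for which boxes and which exponents does the lower bound of singular values survive?*

The answer depends on both, and on the notion of solution. The following table gives the exact range of $p$ for which a bound holds uniformly over solutions with bounded objective value.

| | Minimizers (local or global) | Critical points |
|---|---|---|
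| $0\notin\{\alpha,\beta\}$ or $\min\{m,n\}\le2$ | $p<1$ | $p<1$ |
| $0\in\{\alpha,\beta\}$ and $\min\{m,n\}\ge3$ | $p<2/3$ | $p<1/2$ |

Thus, under nonnegativity constraints, the exponent $p=1/2$ used in the experiments of [14] keeps the bound for minimizers but loses it for critical points.

The number $2/3$ can be seen in the Jordan block

$$\begin{bmatrix}t&1&0\\0&t&1\\0&0&t\end{bmatrix}.$$

Its last singular value has order $t^3$, and the cheapest way to remove it is to make the $(3,1)$ entry negative. When that is forbidden, a penalty of order $t^{3p}$ competes with a fidelity cost of order $t^2$. Larger Jordan blocks have much smaller singular values, so one might expect the threshold to tend to zero with the dimension. The main work is to show that it does not. We prove that a left singular vector belonging to a small singular value $\sigma$ is concentrated on rows of size $O(\sigma^{1-p})$. Rescaling these rows is feasible, and it produces negative curvature of order $\sigma^p$ against positive curvature $O(\sigma^{2-2p})$.

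The closest work on constrained low-rank problems concerns Lipschitz error bounds and exact penalties. See Bi and Pan [3], Liu et al. [8] for the semidefinite box, and Qian, Pan and Liu [12], who give a transversality criterion and verify it for several sets of nonnegative matrices. Our treatment of boxes without a zero endpoint uses a quantitative condition of the same kind. That approach cannot cover the second row of the table, where the Lipschitz error bound is false (Remark 3.4). To our knowledge, neither threshold has appeared before for this problem.

Section 2 states the classification and proves the lower bounds. Section 3 shows that they are sharp. Section 4 treats rank identification, and Sect. 5 concludes.

### Notation

Let $h=\min\{m,n\}$. We write $\boldsymbol 1$ for a vector of ones and $E_{ij}$ for a matrix unit. A matrix of rank $r$ has the singular value decomposition (SVD) $X=\sum_{j=1}^r\sigma_j\boldsymbol u_j\boldsymbol v_j^\top$ with $\sigma_1\ge\dots\ge\sigma_r>0$, and $u_{ij}$ is the $i$th entry of $\boldsymbol u_j$. We set $\sigma_j=0$ for $j>r$, and

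$$\mathcal S_k(X)=\sum_{j=1}^k\sigma_j^p(X),\quad \mathcal S=\mathcal S_h,\quad \mathcal G=\mathcal S+\delta_{\mathscr D},\quad f(X)=\frac\lambda2\|\mathcal A(X)-\boldsymbol b\|_2^2 .$$

The regular and limiting subdifferentials [13] are $\hat\partial$ and $\partial$. A *critical point* is a matrix $X$ with $0\in\partial\mathcal P(X)$.

We use two standard facts. First, every $k\times k$ minor of $X$ has modulus at most $\sigma_1\cdots\sigma_k$; this follows from interlacing [7]. Second, if $\sigma_k(X)>\sigma_{k+1}(X)$, then $\mathcal S_k$ and $\sigma_1\cdots\sigma_k$ are $C^\infty$ near $X$, and

$$\nabla\mathcal S_k(X)=p\sum_{j=1}^k\sigma_j^{p-1}\boldsymbol u_j\boldsymbol v_j^\top .\tag{3}$$

To see this, integrate $z^{p/2}$ or $\frac12\log z$ against $\operatorname{tr}(zI-X^\top X)^{-1}$ along a contour in the right half-plane that encloses exactly the eigenvalues $\sigma_1^2,\dots,\sigma_k^2$.

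## 2 Lower bounds of singular values

**Definition 2.1** Fix $m,n,p$ and $\mathscr D$. The local minimizers of (1) have the *lower bound property* if, for all $\mathcal A$, $\lambda>0$ and $c>0$, there is $\theta>0$ such that

$$\sigma_j(X)\ge\theta,\qquad j=1,\dots,\operatorname{rank}(X),$$

for every $\boldsymbol b$ and every local minimizer $X$ with $\mathcal P(X)\le c$. The property is defined in the same way for global minimizers and for critical points.

A level $c$ also appears in the first-order bounds of [6, 9]. For a descent method it is the initial objective value. Proposition 3.5 shows that it cannot be omitted in general.

**Theorem 2.2** *Let $0<p<1$.*

1. *If $0\notin\{\alpha,\beta\}$ or $h\le2$, then the critical points, and hence the local and global minimizers, have the lower bound property.*
2. *If $0\in\{\alpha,\beta\}$ and $h\ge3$, then the local minimizers have the lower bound property if and only if $p<2/3$. The same is true of the global minimizers. The critical points have it if and only if $p<1/2$.*

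This section proves part 1 and the "if" statements of part 2.

### 2.1 A first-order inequality

Fix $\mathcal A,\lambda,c$ and a positive number $L\ge\lambda\|\mathcal A\|_2^2$. Put

$$R=c^{1/p}+1,\qquad\Gamma=\sqrt{2Lc}+1 .$$

Call $X\in\mathscr D$ *$(R,\Gamma)$-stationary* if $\|X\|_F\le R$ and $\hat\partial\mathcal G(X)$ contains a matrix of Frobenius norm at most $\Gamma$.

If $\mathcal P(X)\le c$, then $\|X\|_F<R$ and $\|\nabla f(X)\|_F<\Gamma$. Hence a local minimizer with $\mathcal P(X)\le c$ is $(R,\Gamma)$-stationary. Since $\partial\mathcal P=\nabla f+\partial\mathcal G$ [13, Exercise 8.8], a critical point with $\mathcal P(X)\le c$ is a limit of $(R,\Gamma)$-stationary matrices. The matrices whose singular values lie in $\{0\}\cup[\theta,\infty)$ form a closed set. So a lower bound for all $(R,\Gamma)$-stationary matrices passes to these critical points.

For a matrix $X$ of rank $r\ge1$, write $\Omega=\nabla\mathcal S_r(X)$. By (3), for square matrices $P$ and $Q$,

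$$\langle\Omega,PX\rangle=p\sum_{j=1}^r\sigma_j^p\,\boldsymbol u_j^\top P\boldsymbol u_j,\qquad
\langle\Omega,XQ\rangle=p\sum_{j=1}^r\sigma_j^p\,\boldsymbol v_j^\top Q\boldsymbol v_j .\tag{4}$$

**Lemma 2.3** *Let $X$ be $(R,\Gamma)$-stationary with rank $r\ge1$. Suppose that $X(\varepsilon)=X+\varepsilon H+o(\varepsilon)$ lies in $\mathscr D$ and has rank at most $r$ for all small $\varepsilon>0$. Then*

$$-\langle\Omega,H\rangle\le\Gamma\|H\|_F .$$

***Proof*** Take $\Xi\in\hat\partial\mathcal G(X)$ with $\|\Xi\|_F\le\Gamma$. Along the curve, $\mathcal G$ coincides with $\mathcal S_r$. Therefore

$$\varepsilon\langle\Omega,H\rangle+o(\varepsilon)=\mathcal G(X(\varepsilon))-\mathcal G(X)\ge\varepsilon\langle\Xi,H\rangle+o(\varepsilon).$$

Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. □

### 2.2 Boxes without a zero endpoint

**Lemma 2.4** *Suppose $0\notin\{\alpha,\beta\}$. There is $\eta>0$, depending only on $\alpha,\beta,m,n$, with the following property. For every $X\in\mathscr D$ there are $P,Q$ with $\|P\|_2+\|Q\|_2\le2$ such that all entries of $PX+XQ$ lie in $[\alpha+2\eta,\beta-2\eta]$.*

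***Proof*** If $\alpha<0<\beta$, take $P=0$ and $Q=0$. Otherwise, after replacing $X$ by $-X$ if necessary, we have $\alpha>0$. If $\beta=+\infty$, take $P=2I$ and $Q=0$.

Let $0<\alpha<\beta<+\infty$, and average the rows and the columns:

$$W=\frac1{2m}\boldsymbol 1\boldsymbol 1^\top X+\frac1{2n}X\boldsymbol 1\boldsymbol 1^\top\in\mathscr D .$$

For any two positions $(i,j)$ and $(i',j')$,

$$(\beta-w_{ij})+(w_{i'j'}-\alpha)\ge\frac{\beta-x_{ij'}}{2n}+\frac{x_{ij'}-\alpha}{2m}\ge\frac{\beta-\alpha}{2\max\{m,n\}}=:2\kappa .$$

So either all entries of $W$ are at most $\beta-\kappa$, or all are at least $\alpha+\kappa$. Multiply $W$ by $1+\kappa/(2\beta)$ in the first case and by $1-\kappa/(2\beta)$ in the second. The result has the required form, and its entries lie in $[\alpha+\kappa\alpha/(2\beta),\ \beta-\kappa/2]$. □

**Theorem 2.5** *Suppose $0\notin\{\alpha,\beta\}$. Every $(R,\Gamma)$-stationary matrix of rank $r\ge1$ satisfies*

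$$\sigma_r\ge\left(\frac{p\eta}{phR^p+\Gamma(3R+\eta)}\right)^{\frac1{1-p}} .$$

***Proof*** Take $P,Q$ from Lemma 2.4 and set

$$P'=P-I-\frac\eta{\sigma_r}\boldsymbol u_r\boldsymbol u_r^\top,\qquad H=P'X+XQ=PX+XQ-X-\eta\,\boldsymbol u_r\boldsymbol v_r^\top .$$

The matrix $X+H$ is interior to $\mathscr D$. Hence

$$(I+\varepsilon P')X(I+\varepsilon Q)=(1-\varepsilon)X+\varepsilon\,(X+H+\varepsilon P'XQ)$$

lies in $\mathscr D$ for small $\varepsilon>0$, and its rank is at most $r$. By (4),

$$-\langle\Omega,H\rangle\ge p\eta\sigma_r^{p-1}-p\,\mathcal S(X).$$

Since $\mathcal S(X)\le hR^p$ and $\|H\|_F\le3R+\eta$, Lemma 2.3 gives the bound. □

### 2.3 Critical points when an endpoint is zero

By the symmetry $(X,\boldsymbol b)\mapsto(-X,-\boldsymbol b)$, we assume $\alpha=0$ for the rest of this section. We interpret $1/\beta$ as $0$ when $\beta=+\infty$.

The first two singular values cause no difficulty, because a nonnegative matrix has a nonnegative best rank-one approximation. This fact is also used for error bounds in [11].

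**Proposition 2.6** *Let $X$ be $(R,\Gamma)$-stationary and let $k\in\{1,2\}$ with $k\le\operatorname{rank}(X)$. Then*

$$\sigma_k\ge\left(\frac p{\Gamma(1+R/\beta)}\right)^{\frac1{1-p}} .$$

***Proof*** By the Perron–Frobenius theorem applied to $X^\top X$, we can choose the SVD so that $\boldsymbol v_1$ and $\boldsymbol u_1=X\boldsymbol v_1/\sigma_1$ are nonnegative. Then $Y=\sum_{j<k}\sigma_j\boldsymbol u_j\boldsymbol v_j^\top$ is nonnegative. Its entries are at most $\beta+\sigma_k$, because $\|X-Y\|_2=\sigma_k$. Thus $\gamma Y\in\mathscr D$ for $\gamma=(1+\sigma_k/\beta)^{-1}$.

Apply Lemma 2.3 to the segment $X+\varepsilon H$, where

$$H=\gamma Y-X=-(X-Y)-(1-\gamma)Y.$$

With $\omega=\sum_{j\ge k}\sigma_j$, we have

$$-\langle\Omega,H\rangle\ge p\sum_{j\ge k}\sigma_j^p\ge p\sigma_k^{p-1}\omega,\qquad
\|H\|_F\le\omega+\frac{\sigma_kR}\beta\le\Big(1+\frac R\beta\Big)\omega .$$

The claim follows after cancelling $\omega$. □

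Theorem 2.5 and Proposition 2.6 prove part 1 of Theorem 2.2.

For the later singular values, let $\boldsymbol s=X\boldsymbol 1$ be the vector of row sums. As $X$ is nonnegative, $s_i$ bounds the $\ell_2$ norm of row $i$. The next lemma is the key estimate. It restores feasibility by mixing each column with the sum of all columns; a similar mixing is used to study nonnegative rank in [4].

**Lemma 2.7** *Let $X$ be $(R,\Gamma)$-stationary with rank $r\ge1$, and put $M=5n\Gamma R/p$. Then*

$$\sum_{i=1}^m|u_{ij}|\,s_i\le M\sigma_j^{1-p},\qquad j=1,\dots,r.\tag{5}$$

***Proof*** Define $\boldsymbol y\in\mathbb R^m$ by $y_i=-\operatorname{sign}(u_{ij})s_i$, and let

$$Y(\varepsilon)=(X+\varepsilon\boldsymbol y\boldsymbol v_j^\top)(I+2\varepsilon\boldsymbol 1\boldsymbol 1^\top).$$

The vector $\boldsymbol v_j$ lies in the row space of $X$, so $\operatorname{rank}Y(\varepsilon)\le r$. The $(i,k)$ entry of $Y(\varepsilon)$ is

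$$x_{ik}+2\varepsilon s_i+\varepsilon y_i\big((\boldsymbol v_j)_k+2\varepsilon\,\boldsymbol v_j^\top\boldsymbol 1\big).$$

For $0<\varepsilon\le1/(2\sqrt n)$, the last term has modulus at most $2\varepsilon s_i$. The entry therefore lies between $x_{ik}$ and $x_{ik}+4\varepsilon s_i\le(1+4n\varepsilon)\beta$. Consequently $X(\varepsilon)=Y(\varepsilon)/(1+4n\varepsilon)$ lies in $\mathscr D$. Its derivative at $0$ is

$$H=\boldsymbol y\boldsymbol v_j^\top-XQ,\qquad Q=4nI-2\,\boldsymbol 1\boldsymbol 1^\top .$$

The matrix $Q$ is positive semidefinite, so (4) gives

$$-\langle\Omega,H\rangle\ge-\boldsymbol y^\top\Omega\boldsymbol v_j=p\sigma_j^{p-1}\sum_i|u_{ij}|s_i .$$

Also $\|H\|_F\le\sqrt nR+4nR\le5nR$. Lemma 2.3 now yields (5). □

**Theorem 2.8** *Let $\alpha=0$ and $p<1/2$. Every $(R,\Gamma)$-stationary matrix of rank $r\ge1$ satisfies*

$$\sigma_r\ge\left(\frac{p^2}{5n\sqrt m\,\Gamma^2R}\right)^{\frac1{1-2p}} .$$

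***Proof*** Multiplying row $i$ by $1-\varepsilon$ preserves feasibility and does not increase the rank. Lemma 2.3 and (4) give

$$p\sigma_r^pu_{ir}^2\le p\sum_j\sigma_j^pu_{ij}^2\le\Gamma s_i .$$

Multiply by $|u_{ir}|$ and sum over $i$. By the Cauchy–Schwarz inequality, $\sum_i|u_{ir}|^3\ge1/\sum_i|u_{ir}|\ge m^{-1/2}$. Together with (5), this gives

$$p\,m^{-1/2}\sigma_r^p\le\Gamma M\sigma_r^{1-p},$$

which is the stated bound. □

### 2.4 Local minimizers when an endpoint is zero

To go beyond $p=1/2$, we use second-order information and rescale several rows together.

**Lemma 2.9** *Let $\alpha=0$, and let $X$ be a local minimizer of (1) with rank $r$. Let $\mathscr I$ be a set of rows whose entries are all less than $\beta$. Denote by $\Pi$ the coordinate projector onto $\mathscr I$, and put $\pi_j=\|\Pi\boldsymbol u_j\|_2^2$. Then*

$$p\sum_{j=1}^r\sigma_j^p\,\pi_j\big((2-p)\pi_j-1\big)\le L\|\Pi X\|_F^2 .\tag{6}$$

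***Proof*** The matrix $X(\varepsilon)=(I+\varepsilon\Pi)X$ lies in $\mathscr D$ for small $\varepsilon$ of either sign. For any matrix $Y$ and unit vector $\boldsymbol v$, Jensen's inequality gives $\boldsymbol v^\top(Y^\top Y)^{p/2}\boldsymbol v\le\|Y\boldsymbol v\|_2^p$. Complete $\boldsymbol v_1,\dots,\boldsymbol v_r$ to an orthonormal basis and sum this inequality over the basis, with $Y=X(\varepsilon)$. The added vectors lie in the kernel of $X(\varepsilon)$, so

$$\mathcal P(X(\varepsilon))\le\psi(\varepsilon):=\sum_{j=1}^r\sigma_j^p\big(1+(2\varepsilon+\varepsilon^2)\pi_j\big)^{p/2}+f(X(\varepsilon)).$$

Equality holds at $\varepsilon=0$. Hence $0$ is a local minimizer of the smooth function $\psi$, and

$$0\le\psi''(0)=p\sum_{j=1}^r\sigma_j^p\pi_j\big(1-(2-p)\pi_j\big)+\lambda\|\mathcal A(\Pi X)\|_2^2 .$$

This implies (6). □

**Theorem 2.10** *Let $\alpha=0$ and $p<2/3$. Put $\hat M=2M/\sqrt{1-p}$, and define positive numbers $\theta_1,\dots,\theta_h$ by*

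$$\theta_k=\min\left\{\Big(\frac\beta{\hat M}\Big)^{\frac1{1-p}},\ \left(\frac{p(1-p)}{3m\hat M^2\,(L+p\theta_{k-1}^{p-2})}\right)^{\frac1{2-3p}}\right\},\tag{7}$$

*where $\theta_0^{p-2}:=0$. Every local minimizer $X$ of (1) with $\mathcal P(X)\le c$ satisfies $\sigma_k(X)\ge\theta_k$ for $k=1,\dots,\operatorname{rank}(X)$.*

***Proof*** Let $r=\operatorname{rank}(X)$. We use induction on $k$. Put $\rho=\hat M\sigma_k^{1-p}$. If $\rho\ge\beta$, then $\sigma_k\ge\theta_k$ by the first term in (7).

Suppose $\rho<\beta$. Then Lemma 2.9 applies to $\mathscr I=\{i:s_i\le\rho\}$, and

$$\sum_{j=1}^r\sigma_j^2\pi_j=\|\Pi X\|_F^2\le m\rho^2 .\tag{8}$$

First consider $k\le j\le r$. By (5),

$$\sum_{i\notin\mathscr I}|u_{ij}|\le\frac{M\sigma_j^{1-p}}\rho\le\frac{\sqrt{1-p}}2 .$$

Thus $\pi_j\ge1-(1-p)/4$. It follows that $\pi_j\ge3/4$ and $(2-p)\pi_j-1\ge(1-p)/2$. All these terms on the left of (6) are therefore positive, and the one with $j=k$ is at least $p(1-p)\sigma_k^p/3$.

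Next consider $j<k$. The induction hypothesis gives $\sigma_j\ge\sigma_{k-1}\ge\theta_{k-1}$. So the $j$th term on the left of (6) is at least

$$-p\sigma_j^p\pi_j\ge-p\theta_{k-1}^{p-2}\,\sigma_j^2\pi_j .$$

There are no such terms when $k=1$.

Inserting both estimates into (6) and using (8), we obtain

$$\frac{p(1-p)}3\,\sigma_k^p\le\big(L+p\theta_{k-1}^{p-2}\big)\,m\hat M^2\,\sigma_k^{2-2p}.$$

Since $2-3p>0$, this gives $\sigma_k\ge\theta_k$. □

## 3 Sharpness of the thresholds

Throughout this section, $\alpha=0$ and $h\ge3$. Up to a positive factor in the objective, the substitution $X=aX'$ with $a>0$ replaces $(\lambda,\boldsymbol b,\beta)$ by $(a^{2-p}\lambda,\boldsymbol b/a,\beta/a)$. We may therefore assume $\beta\ge2$.

The leading $3\times3$ minor of $X$ is

$$\Delta(X)=x_{11}x_{22}x_{33}+x_{31}(x_{12}x_{23}-x_{13}x_{22})+x_{13}x_{21}x_{32}-x_{12}x_{21}x_{33}-x_{11}x_{23}x_{32}.\tag{9}$$

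### 3.1 Global minimizers

For $3\le\nu\le h$, define the $m\times n$ matrices

$$J=\sum_{i<\nu}E_{i,i+1},\qquad D=\sum_{i\le\nu}E_{ii},\qquad N=\sum_{j<i\le\nu}E_{ij}.$$

**Lemma 3.1** *Suppose $\nu p\ge2$. There are constants $C>0$ and $\tau_0\ge2$, depending only on $m,n,p,\nu$, with the following property. Let $0<t\le1$, $\tau\ge\tau_0$, $K>0$ and $\|Z\|_F\le8t$. Then every global minimizer $X$ of*

$$\mathcal G(X)+\langle KN-pJ+Z,X\rangle+\frac\tau2\|X-J-tD\|_F^2\tag{10}$$

*satisfies*

$$\|X-J-tD\|_F\le\frac t{10},\qquad K\langle N,X\rangle\le Ct^2,\qquad\sigma_\nu(X)\le1.1\,t .\tag{11}$$

*If $\nu=3$ and $K=10C$, then also $\sigma_3(X)>0$.*

***Proof*** The function $\mathcal S_{\nu-1}$ is smooth near $J$, with gradient $pJ$ at $J$. It is also continuous and grows at most linearly. Hence there is $C_0>0$ such that

$$e(Y):=\mathcal S_{\nu-1}(J+Y)-\mathcal S_{\nu-1}(J)-p\langle J,Y\rangle$$

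satisfies $|e(Y)|\le C_0\|Y\|_F^2$ for all $Y$.

The matrix $J+tD$ is feasible and has rank $\nu$. The product of its positive singular values is $t^\nu$, and its minor with rows $1,\dots,\nu-1$ and columns $2,\dots,\nu$ equals $1$. Therefore

$$\sigma_\nu^p(J+tD)\le t^{\nu p}\le t^2 .$$

Write $Y=X-J-tD$ and $y=\|Y\|_F$. Compare the values of (10) at $X$ and at $J+tD$, using $\mathcal S(X)\ge\mathcal S_{\nu-1}(X)$ and $\langle N,J+tD\rangle=0$. This gives

$$\begin{aligned}K\langle N,X\rangle+\frac\tau2y^2&\le t^2+e(tD)-e(tD+Y)+8ty\\&\le(17+3\nu C_0)\,t^2+(2C_0+1)\,y^2 .\end{aligned}$$

Take $C=17+3\nu C_0$ and $\tau_0=200C+4C_0+2$. As $\langle N,X\rangle\ge0$, the first two inequalities in (11) follow. The third follows from $\sigma_\nu(X)\le\|X-J\|_2$.

Now let $\nu=3$ and $K=10C$. By (11),

$$x_{11},x_{22},x_{33}\in[0.9t,1.1t],\quad x_{12},x_{23}\in[0.9,1.1],\quad x_{13}\le0.1,\quad x_{21}+x_{32}\le0.1\,t^2 .$$

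Because $X$ is nonnegative, the second and third terms of (9) are nonnegative. Hence $\Delta(X)\ge0.729\,t^3-0.121\,t^3>0$, and so $\sigma_3(X)>0$. □

**Theorem 3.2** *Let $p\ge2/3$, $\mathcal A=\operatorname{vec}$, and let $\lambda$ be sufficiently large. There is a bounded family $\{\boldsymbol b_t\}_{0<t\le1}$ such that every global minimizer of (1) with data $\boldsymbol b_t$ satisfies*

$$0<\sigma_3(X)\le1.1\,t .$$

*In particular, neither the global nor the local minimizers have the lower bound property.*

***Proof*** Take $\nu=3$, $K=10C$, $\lambda\ge\tau_0$ and

$$\boldsymbol b_t=\operatorname{vec}\Big(J+tD-\frac1\lambda(KN-pJ)\Big).$$

Up to a constant, $\mathcal P$ is (10) with $\tau=\lambda$ and $Z=0$, so Lemma 3.1 applies. Global minimizers exist by coercivity. Their objective values are at most $\mathcal P(0)=\lambda\|\boldsymbol b_t\|_2^2/2$, which is bounded in $t$. □

Since Lemma 3.1 allows a perturbation $Z$, the same conclusion holds on the whole ball of radius $8t/\lambda$ about $\boldsymbol b_t$. Excluding a null set of data therefore does not restore the bound.

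### 3.2 Critical points

**Theorem 3.3** *Let $p\ge1/2$, $\mathcal A=\operatorname{vec}$ and $\lambda>0$. For small $t>0$, the matrix*

$$X_t=E_{12}+E_{22}+E_{23}+t(E_{11}+E_{33})$$

*is a critical point of (1) for data $\boldsymbol b_t$ that remain bounded as $t\downarrow0$. Moreover $0<\sigma_3(X_t)=O(t^2)$. In particular, the critical points do not have the lower bound property.*

***Proof*** The limit $X_0$ has rank two. So $\mathcal S_2$ and $q=\sigma_1\sigma_2$ are smooth and positive near $X_0$. We have $\Delta(X_t)=t^2$, and hence $\sigma_3(X_t)=t^2/q(X_t)$.

Near $X_t$, the smooth function $\varphi=\mathcal S_2+(\Delta/q)^p$ satisfies $\varphi\le\mathcal S$, with equality at $X_t$. By (9), $\nabla\Delta(X_t)=E_{31}+O(t)$. Evaluating all functions at $X_t$, we get

$$\nabla\varphi=\nabla\mathcal S_2-p\,t^{2p}q^{-p-1}\nabla q+p\,q^{-p}t^{2p-2}\nabla\Delta=\Xi_t+\gamma_tE_{31},$$

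where $\gamma_t=p\,q^{-p}t^{2p-2}>0$ and $\|\Xi_t\|_F=O(1+t^{2p-1})=O(1)$.

Since $x_{31}\ge0$ on $\mathscr D$, the function $\varphi(X)-\gamma_tx_{31}$ is a smooth minorant of $\mathcal G$ near $X_t$, and it touches $\mathcal G$ at $X_t$. Thus $\Xi_t\in\hat\partial\mathcal G(X_t)$. With $\boldsymbol b_t=\operatorname{vec}(X_t+\Xi_t/\lambda)$ we have $\nabla f(X_t)=-\Xi_t$, so $X_t$ is critical. Both $\boldsymbol b_t$ and $\mathcal P(X_t)$ are bounded. □

All assertions of Theorem 2.2 are now proved.

***Remark 3.4*** If $t\le1$, $X\in\mathscr D$ and $\|X-X_t\|_F\le t/10$, then (9) gives $\Delta(X)\ge0.729\,t^2-0.242\,t^2>0$. So $X_t$ is at distance at least $t/10$ from the feasible matrices of rank at most two, although $\sigma_3(X_t)=O(t^2)$. A Lipschitz error bound of the kind studied in [3, 12] therefore fails at $X_0$.

### 3.3 Dependence on the objective level

The constant in (2) does not involve $\boldsymbol b$. With a zero endpoint, this uniformity is lost for every $p$ once the matrix is large enough.

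**Proposition 3.5** *Let $0<p<1$, $h\ge2/p$, $\mathcal A=\operatorname{vec}$, and let $\lambda$ be sufficiently large. As $\boldsymbol b$ ranges over all data, global minimizers of (1) have arbitrarily small positive singular values.*

***Proof*** Take $\nu=\lceil2/p\rceil$ and $\lambda\ge\tau_0$. Use the formula for $\boldsymbol b_t$ in the proof of Theorem 3.2, with $K$ still to be chosen. By (11), a global minimizer $X$ has entries in $[0,2]$, and $x_{ii}\ge0.9t$ for $i\le\nu$.

In the expansion of the leading $\nu\times\nu$ minor, every term other than the diagonal product contains an entry below the diagonal. The minor is therefore at least

$$(0.9t)^\nu-\nu!\,2^{\nu-1}Ct^2/K .$$

For each $t$, this is positive when $K$ is large enough. Then $0<\sigma_\nu(X)\le1.1t$. □

## 4 Rank identification

In the convergence analysis of [14], a lower bound for the iterates prevents the rank from dropping in the limit. We consider the same issue for the proximal gradient method applied to (1). Given $X_0\in\mathscr D$ and $\tau>\lambda\|\mathcal A\|_2^2$, it computes

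$$X_{k+1}\in\arg\min_X\ \mathcal G(X)+\langle\nabla f(X_k),X\rangle+\frac\tau2\|X-X_k\|_F^2 .\tag{12}$$

Convergence of (12) follows from known results. By [2, Theorem 5.1], a bounded sequence of this form converges to a critical point under the following conditions: $\mathcal P$ is a proper, lower semicontinuous Kurdyka–Łojasiewicz (KL) function that is bounded below, $\nabla f$ is Lipschitz, and $\mathcal G$ is continuous on its domain. Here $\mathcal P$ is definable in the log-exp structure, because singular values are semi-algebraic functions, and so it is a KL function [1]. The sequence is bounded because $\mathcal P$ is coercive and nonincreasing along it. Thus $X_k$ converges to a critical point $\widetilde X$ for every $0<p<1$.

**Theorem 4.1**

1. *Suppose that $0\notin\{\alpha,\beta\}$, or $h\le2$, or $p<2/3$. Then every sequence generated by (12) satisfies $\operatorname{rank}(X_k)=\operatorname{rank}(\widetilde X)$ for all large $k$.*
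2. *Otherwise there are an injective $\mathcal A$ and $\boldsymbol b,\lambda,\tau,X_0$, with $\tau>\lambda\|\mathcal A\|_2^2$, such that every sequence generated by (12) converges linearly to a matrix of rank two, while $\operatorname{rank}(X_k)\ge3$ for all $k$.*

***Proof*** 1. The matrix $X_{k+1}$ is a global minimizer of an instance of (1) with operator $\operatorname{vec}$, parameter $\tau$ and data $\operatorname{vec}(X_k-\nabla f(X_k)/\tau)$. Comparison with $X_k$ shows that its objective value in that instance is at most $\mathcal S(X_k)+\|\nabla f(X_k)\|_F^2/(2\tau)$, which is bounded in $k$.

By Theorem 2.2, there is one $\theta>0$ such that all singular values of all $X_{k+1}$ lie in $\{0\}\cup[\theta,\infty)$. Since $\sigma_j(X_k)\to\sigma_j(\widetilde X)$, the ranks eventually agree.

2. The sign change and scaling used above also preserve the form of (12), so assume $\alpha=0$ and $\beta\ge2$. Apply Lemma 3.1 with $\nu=3$, $K=10C$ and $\tau=\tau_0$. Put $L=\tau-1$ and $\ell(X)=\langle D,X\rangle/3$, and consider the quadratic

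$$\langle KN-pJ,X\rangle+\frac L2\|X-J\|_F^2-\frac{3L}4\,\ell(X)^2 .$$

Its Hessian has the eigenvalues $L$ and $L/2$. Up to a constant, it therefore equals $f$ for $\lambda=1$, some $\boldsymbol b$, and an injective $\mathcal A$ with $\|\mathcal A\|_2^2=L<\tau$.

Let $X_0=J+D$ and $\ell_k=\ell(X_k)$. We prove by induction that

$$0<\ell_k\le0.53^k,\qquad\|X_k-J\|_F\le2\ell_k,\qquad\operatorname{rank}(X_k)\ge3 .\tag{13}$$

This holds for $k=0$. Assume it for $k$, and set

$$t=\frac{L\ell_k}{2\tau}\in\Big[\frac{\ell_k}4,\frac{\ell_k}2\Big],\qquad Z=J-X_k .$$

Then $\|Z\|_F\le8t$, and

$$\nabla f(X_k)+\tau(X-X_k)=KN-pJ+Z+\tau(X-J-tD).$$

So the objective in (12) equals (10) up to a constant. Lemma 3.1 gives $\operatorname{rank}(X_{k+1})\ge3$ and $\|X_{k+1}-J-tD\|_F\le t/10$. Hence

$$0.94\,t\le\ell_{k+1}\le1.06\,t\le0.53\,\ell_k,\qquad\|X_{k+1}-J\|_F\le(\sqrt3+0.1)\,t\le2\ell_{k+1}.$$

This proves (13). Thus $X_k$ converges linearly to $J$, which has rank two. □

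## 5 Conclusion

For boxes whose entries share a common interval, we have determined exactly when the lower bound theory of Schatten $p$-quasi-norm minimization holds at bounded objective level. The only obstruction is a zero endpoint, for matrices with at least three rows and three columns. There the admissible range is $p<2/3$ for minimizers and $p<1/2$ for critical points, whatever the dimensions. The first threshold also decides finite rank identification for the exact proximal gradient method.

The ranges of $p$ are sharp, but we do not claim that the constants are. For $p<1/2$, the bound in Theorem 2.8 decays only polynomially with the dimensions. For $1/2\le p<2/3$, the recursion (7) can decay doubly exponentially with the rank, and we do not know whether such decay actually occurs.
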